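# Minimal CTL\* Witnesses in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A witness that is drawn on the model it explains should contain nothing that can be left out. Rensink characterised such minimal witnesses for the operators of CTL, where they come with linear-time model checking, and asked whether this notion of evidence remains useful for CTL\*. There, even a shortest witnessing path can be redundant, and removing elements one at a time takes quadratic time.

We show that, for every fixed CTL\* path operator, an inclusion-minimal witness can be extracted from a finite explicit-state model of size $m$ in expected time $m^{1+o(1)}$, by a randomised algorithm that never errs. As for CTL, minimality refers to a syntactic witness condition, which agrees with the semantic one when the arguments of the operator are unconstrained, for instance distinct propositions. The same bound holds for finding an inclusion-minimal set of transitions that carries a counterexample to a fixed LTL or ω-regular property. Under the Orthogonal Vectors hypothesis, it does not extend from single operators to whole nested formulas.

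## 1 Introduction

A model checker usually explains its verdict by a trace, or by a tree of traces. Rensink [18] proposes to explain it by a *submodel*: a selection of states, transitions and labels that forces the verdict, whatever the rest of the system looks like. States can be marked *closed* to express that all their transitions are shown. Such evidence can be displayed on the system itself. If it is *minimal*, every displayed element is needed.

For a CTL operator, a minimal witness in a finite model is essentially a simple path or a simple lasso, which a graph search finds. This fails for the path formulas of LTL and CTL\* [7]. A witnessing path may have to cross the same transition several times, in different states of the property automaton. A transition that is displayed for one part of the path is then available to all other parts, and may make them redundant. Shortening the path does not remove this redundancy. Deleting the elements one by one and rerunning the model checker does, but takes quadratic time. We know of no earlier subquadratic method for arbitrary fixed properties, even for checking that a given witness is minimal.

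We address two questions:

1. What does it cost to find a minimal witness for a CTL\* path operator?
2. Can one do as well for all states in a single picture, or for a whole nested formula?

Our main result, Theorem 8, says that the first task takes expected time $m^{1+o(1)}$ for every fixed operator. Up to a subpolynomial factor, this is the time needed to read the model. Throughout, *minimal* means that nothing can be removed; it does not mean smallest. The second question has a negative answer, unconditionally for single pictures and under a standard hypothesis for nested formulas.

Sections 2 and 3 extend evidence to path operators and state the main theorem. Section 4 gives the algorithm, and Section 5 treats the second question. Sections 6 and 7 contain related work and conclusions. All proofs are in Appendix A.

## 2 Definitions

The first two definitions are taken from [18]. We fix a subformula-closed set of state formulas, which includes the propositions occurring in them. Logarithms are to base 2.

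**Definition 1 (model, submodel).** A *model* $M=\langle S,C,R,L\rangle$ has states $S$, closed states $C\subseteq S$, transitions $R\subseteq S\times S$, and a partial function $L$ from pairs of a state and a formula to $\{\mathsf{tt},\mathsf{ff}\}$. States outside $C$ are *open*. We write $N\sqsubseteq M$ if each component of $N$ is included in that of $M$, and every closed state of $N$ has the same successors in both models. The *size* of $M$ is $|S|+|R|$.

Path quantifiers range over maximal paths, which are infinite or end in a state without successors. A model is *sound* if all its states are closed, and $L$ is total and agrees with satisfaction. It is *consistent* if it has a sound supermodel.

**Definition 2 (evidence).** Let $M$ be a consistent model that labels only children (direct arguments) of $\phi$, and let $s$ be one of its states. $M$ is a *witness* for $(s,\phi)$ if $s$ satisfies $\phi$ in every sound supermodel, and a *counterexample* if it does so in none. A set of formulas is *unconstrained* if every model that labels only these formulas is consistent.

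In particular, every set of propositions is unconstrained. We regard a quantified path formula as one operator, whose children are state formulas.

**Definition 3 (path operator).** Let $\Sigma$ be the powerset of $\{1,\dots,d\}$, with least element $\bot$ and greatest element $\top$. A *path operator* is a language $\Lambda\subseteq\Sigma^+\cup\Sigma^\omega$, with regular finite part and ω-regular infinite part, such that:

- **(P1)** enlarging letters of a word in $\Lambda$ gives a word in $\Lambda$;
- **(P2)** for all $w\in\Sigma^+$ and $v\in\Sigma^*\cup\Sigma^\omega$, $w\bot^\omega\in\Lambda$ implies $wv\in\Lambda$, and $wv\in\Lambda$ implies $w\top^\omega\in\Lambda$.

The formula $\mathsf E_\Lambda(\phi_1,\dots,\phi_d)$ holds in $s$ if some maximal path from $s$ has its trace in $\Lambda$. The trace lists, for each state of the path, the indices of the children that hold there.

**Proposition 4.** After pushing negations down to state formulas, every CTL\* formula $\mathsf E\psi$ has the form $\mathsf E_\Lambda(\phi_1,\dots,\phi_d)$ for a path operator $\Lambda$.

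Since $\mathsf A\psi$ is equivalent to $\neg\mathsf E\neg\psi$, our witnesses also serve as counterexamples to universal formulas, including LTL properties.

## 3 Evidence

Fix $\phi=\mathsf E_\Lambda(\phi_1,\dots,\phi_d)$. In a partially labelled model, a path $\rho$ has two traces. Its *lower trace* $\mathrm{tr}^-(\rho)$ reads undefined labels as $\mathsf{ff}$, and its *upper trace* $\mathrm{tr}^+(\rho)$ reads them as $\mathsf{tt}$. A path is *complete* if it is infinite or ends in a closed state without successors.

**Table 1.** Witness and counterexample conditions. All paths start in $s$.

| Condition | Definition |
|---|---|
| $\mathrm{Wit}_M(s,\phi)$ | Some complete path $\rho$ has $\mathrm{tr}^-(\rho)\in\Lambda$, or some finite path $\rho$ has $\mathrm{tr}^-(\rho)\bot^\omega\in\Lambda$. |
| $\mathrm{Cnt}_M(s,\phi)$ | No complete path $\rho$ has $\mathrm{tr}^+(\rho)\in\Lambda$, and no path $\rho$ ending in an open state has $\mathrm{tr}^+(\rho)\top^\omega\in\Lambda$. |

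These conditions have the same status as the corresponding ones for CTL in [18].

**Theorem 5.** Let $M$ be consistent and label only children of $\phi$. If $\mathrm{Wit}_M(s,\phi)$ holds, then $M$ is a witness for $(s,\phi)$. If $\mathrm{Cnt}_M(s,\phi)$ holds, then it is a counterexample. Both converses hold if the children of $\phi$ are unconstrained.

Counterexamples are easy to minimise if all relevant labels are shown. Call a model *fully labelled* if it labels exactly the children of $\phi$, at each of its states.

**Proposition 6.** Let $M$ be finite and sound, and let $s$ violate $\phi$. Among the fully labelled $N\sqsubseteq M$ that contain $s$ and satisfy $\mathrm{Cnt}_N(s,\phi)$, there is a least one. For fixed $\Lambda$ it can be computed in linear time.

Witnesses involve choices, and these choices interact.

**Example 7.** Let $\phi=\mathsf E(p\,\mathsf U\,(c\wedge\mathsf F z))$. Consider the transitions

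$$s\to u_1\to u_2\to v,\qquad s\to y\to v,\qquad v\to w\to s,\qquad v\to t.$$

Let $p$ hold exactly in $s,u_1,u_2,v$, let $c$ hold only in $w$, and let $z$ hold only in $t$. The shortest witnessing path is $s\,u_1u_2\,v\,w\,s\,y\,v\,t$. Yet $y$ is redundant, because the route through $u_1$ and $u_2$ has to be displayed anyway. ∎

We now state the main result. Write

$$T(m)=m\cdot 2^{O(\sqrt{\log m\,\log\log m})}=m^{1+o(1)}.$$

**Theorem 8 (minimal witnesses).** Fix a path operator $\Lambda$. There is a randomised algorithm that, given a finite model $M$ of size $m$ and a state $s$ with $\mathrm{Wit}_M(s,\phi)$, returns a $\sqsubseteq$-minimal $N\sqsubseteq M$ with $\mathrm{Wit}_N(s,\phi)$. Its output is always correct, and its expected running time is $T(m)$.

If $M$ is consistent, then $N$ is a witness for $(s,\phi)$. If moreover the children of $\phi$ are unconstrained, then $N$ is a minimal witness in the sense of Definition 2.

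The hypothesis $\mathrm{Wit}_M(s,\phi)$ holds whenever $M$ is sound and $s$ satisfies $\phi$. The algorithm also applies to ordinary Kripke structures and graphs, without partial labels or closed states.

**Corollary 9.** Each of the following can be found in expected time $T(m)$ on inputs of size $m$, if it exists:

1. for a fixed Büchi automaton, an inclusion-minimal set of transitions (or of states) of a Kripke structure that carries an accepted infinite path from a given state;
2. for a fixed regular language, an inclusion-minimal set of edges of an edge-labelled digraph that carries a walk between two given vertices with its label in the language;
3. for a fixed number of pairs $(s_i,t_i)$, an inclusion-minimal subgraph of a digraph in which every $s_i$ reaches $t_i$.

Applied to an automaton for the negation of an LTL formula, the first item yields minimal counterexamples to that formula.

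## 4 Computing Minimal Witnesses

In the product of a model with a fixed automaton, each element of the model gives rise to boundedly many edges. This is the only property of the product that we use. Graphs are directed and may have loops and parallel edges.

**Definition 10 (coloured graph).** A *$k$-bounded coloured graph* $D$ has a root $s$ and a set of *accepting* edges. Each edge has at most one colour, and each colour occurs on at most $k$ edges. An *accepting circuit* is a closed walk containing an accepting edge. A *lasso* is a walk from $s$ followed by an accepting circuit.

For a set $H$ of colours, $D_H$ consists of the edges that are uncoloured or have a colour in $H$. The set $H$ is *sufficient* if $D_H$ has a lasso. A colour $c$ is *necessary* in a sufficient set $H$ if $H\setminus\{c\}$ is not sufficient.

**Theorem 11.** Fix $k$. Given a $k$-bounded coloured graph with $m$ edges that has a lasso, an inclusion-minimal sufficient set can be found, without error, in expected time $T(m)$.

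From now on, constants may depend on $k$, and $\tilde O$ hides factors $(\log m)^{O(k^2)}$. We discard isolated vertices and assume $m\ge4$. The algorithm alternates between deleting colours and proving that colours are necessary.

*Deleting colours.* For sufficient $H$ and any set $Z$ of colours, let

$$\mathrm{opt}_H(Z)=\min\{\,|W\cap Z| : W\subseteq H \text{ sufficient}\,\}.$$

**Lemma 12.** For some $\alpha=O(\log^2m)$, one can find a sufficient $W\subseteq H$ with $|W\cap Z|\le\alpha\,\mathrm{opt}_H(Z)$ in time $O(m\log^2m)$.

To *prune* $Z$ means to compute this $W$ and remove $Z\setminus W$ from $H$.

*Certifying colours.* A minimal set may have linearly many colours, so we cannot afford a graph search for each. For plain reachability there is a shared test. An *$s$–$t$ cut* is a set of edges that meets every path from $s$ to $t$.

**Lemma 13.** A graph with $m$ edges and vertices $s\ne t$ can be preprocessed, using randomness, in time $O(m\log m)$, so that any set of at most $k$ edges is then either recognised as an $s$–$t$ cut or left undecided, in constant time. Only cuts are recognised. Each cut of at most $k$ edges is recognised with probability at least $(\log m)^{-O(k^2)}$.

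A lasso has no fixed target, as its circuit can lie anywhere. However, a few randomly chosen vertices on which to anchor the circuit suffice for most colours.

**Lemma 14.** Let $H$ be sufficient, let $U\subseteq H$ contain $\nu$ necessary colours, and let $0<\eta<1$. In time $\tilde O(m/\eta)$ one can compute a random subset of $U$ that contains only necessary colours and has expected size at least $(\nu-\eta|U|)/2$.

*The algorithm.* Neither step need make progress on its own. Suppose, for instance, that any one colour can be deleted but no two. Then no colour is necessary, and an approximate optimisation over all colours may delete nothing. Pruning a single colour, on the other hand, makes all the others necessary. We therefore prune random sets of decreasing sizes.

Assume $\alpha\ge1$, and put

$$b=2^{\lceil\sqrt{\log m\,\log\log m}\rceil},\qquad h_0=\Big\lceil\frac{\log m}{\log b}\Big\rceil,\qquad \delta=\frac1{2b\,\alpha^{h_0}}.$$

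We maintain a sufficient set $H$, initially all colours, and a set $K\subseteq H$ of necessary colours, initially empty. While $H\ne K$, we perform a *phase*:

1. Let $U=H\setminus K$, and let $h$ be the least positive integer with $b^h\ge|U|$. The set $U$ stays fixed during the phase.
2. For $j=1,\dots,h$, repeat the following $b$ times. Draw $b^{h-j}$ colours from $U$, independently and uniformly, and prune the set of colours drawn.
3. Apply Lemma 14 to $H$ and $U\cap H$ with $\eta=\delta/2$, and add the result to $K$.

**Lemma 15.** After step 2, the expected number of colours of $U$ that have been deleted or are necessary is at least $\delta|U|$.

Thus each phase settles an $m^{-o(1)}$ fraction of the undecided colours in expectation.

## 5 Combined and Nested Evidence

For the CTL operators $\mathsf{EU}$ and $\mathsf{EG}$, Rensink combines the evidence for all states into one submodel, in which the fragment reachable from each state is minimal evidence for that state. For path operators, no bounded number of submodels suffices. This is why Theorem 8 works one state at a time.

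**Proposition 16.** Let $\phi=\mathsf E(p\,\mathsf U\,(c\wedge\mathsf X(q\,\mathsf U\,z)))$. For every $n$ there is a sound model of size $O(n^2)$ with states $s_1,\dots,s_n$ satisfying $\phi$, such that in each submodel at most one $s_i$ has a minimal witness as its reachable fragment.

One could also try to minimise across operators. Call a model a *global witness* for $(s,\phi)$ if it labels only propositions and $s$ satisfies $\phi$ in all its sound supermodels.

The *Orthogonal Vectors hypothesis* says that, for every $\varepsilon>0$, no bounded-error algorithm decides in time $n^{2-\varepsilon}d^{O(1)}$ whether two sets $A,B$ of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair in $A\times B$. It follows from the Strong Exponential Time Hypothesis for randomised algorithms [20].

**Theorem 17.** Under the Orthogonal Vectors hypothesis, there is no $\varepsilon>0$ for which a minimal global witness for

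$$\mathsf{AX}\,\mathsf{AX}\,\mathsf{AX}\,q\ \wedge\ \mathsf{EX}\,\mathsf{AX}\,\mathsf{AX}\,p$$

can be extracted from a Kripke structure of size $m$ in expected time $O(m^{2-\varepsilon})$.

## 6 Related work

The framework is Rensink's [18], and Theorem 5 adapts his completion argument to path operators. Earlier work on small counterexamples mostly minimises the length of a trace [6, 9] or the size of a tree-like witness [12]. Example 7 shows that a shortest trace need not give a minimal submodel. Subgraphs of minimum cardinality can be found in polynomial time for a fixed number of terminal pairs [8] and for walks of prescribed length modulo a constant [2]. In both cases the exponent grows with the constraint.

Generic methods for minimal sets of a monotone predicate [15] use at least one test per retained element, which here gives quadratic time. Fast special methods exist for minimal strongly connected spanning subgraphs [10] and for minimal 2-edge-connected and biconnected spanning subgraphs [11]. Our alternation between cheap solutions and necessary elements follows these papers. Random sampling with an exact rank oracle is due to Karp, Upfal and Wigderson [13]. Lemma 15 is a version of that idea for an approximate oracle.

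Lemma 13 uses *flow-augmentation*, introduced for digraphs by Kim, Kratsch, Pilipczuk and Wahlström [14]: arcs are added at random so that a small cut becomes a minimum cut. Their theorem has polynomial running time and a success probability independent of the graph size. We need near-linear time and can afford polylogarithmic losses, so we prove such a variant directly. Reachability oracles under failures are known for two failures [5] and, for a single pair, for any constant number [1]. Anand, Saranurak and Wang [3] use a rooted form of flow-augmentation for strong connectivity under failures.

Lemma 14 combines a standard leave-one-out argument with Marx's anti-isolation lemma (see [17]), of which we derive the weak form that we need. The two-sided ball growing in Lemma 12 comes from work on directed girth and roundtrip covers [4, 16].

## 7 Conclusion and future work

The questions of the introduction have the following answers.

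1. For every fixed CTL\* path operator, a minimal witness can be found in almost-linear expected time. Minimality is syntactic in general, and semantic for unconstrained children (Theorem 8).
2. Minimal witnesses for all states can require $\Omega(\sqrt m)$ pictures (Proposition 16). Under the Orthogonal Vectors hypothesis, minimising across nested operators requires essentially quadratic time (Theorem 17).

Two problems remain open.

*A practical algorithm.* Our bound contains a factor $(\log m)^{O(k^2)}$, where $k$ grows with the property automaton. The result is asymptotic, and we have not implemented it. We do not know whether deterministic linear time is possible.

*Labels in counterexamples.* Proposition 6 shows all children at every displayed state. We do not know whether the labels of a counterexample to $\mathsf E\psi$ can also be minimised in almost-linear time.

## A Proofs of the Main Results

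### A.1 Evidence

**Proof of Proposition 4.** The path formula is built from state formulas $\phi_1,\dots,\phi_d$ by $\wedge$, $\vee$, strong and weak next, $\mathsf F$, $\mathsf G$, until and release. Boolean constants count as state formulas. Let $\Lambda$ be its language. Regularity is the standard translation of LTL into automata [19], with finite words padded by an end marker. Property (P1) holds because all connectives are monotone.

For the first implication of (P2), we claim that if a subformula holds at position $i$ of $w\bot^\omega$, then $i\le|w|$ and the subformula holds at position $i$ of $wv$. This is clear for the $\phi_j$. The induction steps for $\wedge$, $\vee$, both next operators, $\mathsf F$ and until are immediate. By the induction hypothesis, no argument holds forever in $w\bot^\omega$. So $\mathsf G$ never holds there, and a release can only hold by being discharged within $w$, in which case it also holds in $wv$.

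The second implication is the contrapositive of the first, applied to the dual formula and the complemented letters. ∎

**Proof of Theorem 5.** Let $N\sqsupseteq M$ be sound. Along any path of $M$, the trace in $N$ lies letterwise between the lower and the upper trace.

Suppose $\mathrm{Wit}_M(s,\phi)$. A complete path of $M$ is maximal in $N$, and a finite path of $M$ extends to a maximal path of $N$. In either case, (P1) and (P2) show that $s$ satisfies $\phi$ in $N$.

Now suppose that a maximal path $\pi$ of $N$ from $s$ has its trace in $\Lambda$. If all its states are closed states of $M$, it is a complete path of $M$ with upper trace in $\Lambda$. Otherwise, let $\rho$ be its prefix up to the first state that is not a closed state of $M$. This is a path of $M$ ending in an open state, and $\mathrm{tr}^+(\rho)\top^\omega\in\Lambda$. In both cases $\mathrm{Cnt}_M(s,\phi)$ fails. This proves the two implications.

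For the converses, add to $M$ a fresh state $z$ with a loop, and a transition to $z$ from every open state. Close all states. Define all missing labels of children as $\mathsf{ff}$ to obtain $M^-$, and as $\mathsf{tt}$ to obtain $M^+$. As the children are unconstrained, both models have sound supermodels, and these add no paths from $s$.

The maximal paths of $M^\pm$ from $s$ are the complete paths of $M$ and the paths $\rho z^\omega$, where $\rho$ ends in an open state of $M$. If $M$ is a witness, one of them has its trace in $\Lambda$ in $M^-$, which gives Wit. If $M$ is a counterexample, none has in $M^+$, which gives Cnt. ∎

**Proof of Proposition 6.** Call a finite path of $M$ from $s$ *live* if its trace $w$ satisfies $w\top^\omega\in\Lambda$. By (P2), non-empty prefixes of live paths are live. Let $C^*$ be the set of end states of live paths. Let $N^*$ be the fully labelled submodel consisting of $s$, the states of $C^*$, their transitions and their successors, with exactly $C^*$ closed.

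Complete paths of $N^*$ are maximal in $M$, and no live path ends in an open state of $N^*$. So $N^*$ satisfies Cnt. If $N$ is any fully labelled submodel satisfying Cnt, induction on length shows that every live path is a path of $N$ and ends in a closed state of $N$. Hence $N^*\sqsubseteq N$. Liveness is a regular condition on traces, so one search of a product graph finds $C^*$. ∎

### A.2 Deleting colours

**Proof of Lemma 12.** Give an edge of $D_H$ weight 1 if its colour is in $Z$, and weight 0 otherwise. For an integer $r\ge0$, call an accepting circuit *light* if its weight is at most $r$.

We first show how, in time $O(m\log m)$, to find in a given subgraph an accepting circuit of weight $O(r\log^2m)$, or to conclude that it has no light one. For $r=0$, compute the strongly connected components of the edges of weight 0. For $r\ge1$, put $\varepsilon=1/\log m$ and apply the following recursive procedure to the edge set $G$ of the subgraph.

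As long as $G$ has an accepting edge, pick one, say $e=(u,v)$. Let $O_0=\{e\}$. For $i\ge1$, let $O_i$ consist of $e$ and all edges whose tail is at distance at most $ir$ from $v$ in $G$. Let $o$ be least with

$$|O_{o+1}|\le(1+\varepsilon)|O_o|.$$

Then $o=O(\log^2m)$. A breadth-first search for 0/1 weights lists the edges in order of the distance of their tails, and determines $o$ and $O_{o+1}$ in time $O(|O_{o+1}|)$. Define a backward search from $u$ symmetrically. Run the two searches alternately, one edge at a time, until one finishes. By symmetry, assume it is the forward search.

- If the searches have reached a common vertex, they give a walk from $v$ to $u$ of weight $O(r\log^2m)$. Return it together with $e$.
- Otherwise, call the procedure on $O_{o+1}\setminus\{e\}$. If this returns nothing, delete $O_o$ from $G$ and continue.

In the second case the forward search has not reached $u$, so $e$ is on no light circuit. Every light circuit that meets $O_o$ therefore lies in $O_{o+1}\setminus\{e\}$. By induction, the procedure returns a circuit whenever a light one exists.

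In that case, moreover, the two searches have listed disjoint sets of edges, neither containing $e$. The forward search has listed $a=|O_{o+1}|-1$ edges and the backward search at least $a-1$. So $a\le|G|/2$, and the recursion has depth at most $\log m+1$. The deleted sets $O_o$ are disjoint. Hence a call on $G$ does $O(|G|)$ work itself, and its recursive calls have total size at most $(1+\varepsilon)|G|$. Every level of the recursion thus has total size $O(m)$, which gives the time bound.

Now try $r=0,1,2,4,\dots$, each time on the subgraph induced by the vertices at distance at most $r$ from $s$. If $\mu$ is the least weight of a lasso, the first success has $r\le2\mu$. Adding a shortest path to the circuit gives a lasso of weight $O(\mu\log^2m)$. Let $W$ be its set of colours.

A graph with a lasso has one that repeats no edge. Therefore $\mu\le k\cdot\mathrm{opt}_H(Z)$, and $|W\cap Z|=O(\log^2m)\cdot\mathrm{opt}_H(Z)$. For the same reason $\mu\le m$, so $O(\log m)$ values of $r$ are tried. ∎

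### A.3 Recognising small cuts

Let $G$ have $n\ge2$ vertices, and put $g=\lceil\log n\rceil+1$. Let $P=v_0\cdots v_\ell$ be a simple path on these vertices. A *block* is a set of positions of the form $[a2^j,(a+1)2^j)$, with $a$ an integer and $0\le j<g$. Strike out each block independently with probability $1/g$. The vertices whose positions lie in no struck block form a *thinning* of $P$.

The next lemma says that, with reasonable probability, a thinning sees the path leave a given set only once.

**Lemma 18.** Let $X$ contain $v_0$ but not $v_\ell$, and let at most $k$ edges of $P$ leave $X$. One of these edges, the *main exit* $(v_x,v_{x+1})$, has the following property. With probability at least $g^{-3k}/16$, a thinning $V$ contains $v_x$ and $v_{x+1}$ and satisfies $V\cap X=V\cap\{v_0,\dots,v_x\}$.

*Proof.* Give a position the sign $+1$ if its vertex is in $X$, and $-1$ otherwise. Choose $x$ to maximise the sum of the signs of positions $0,\dots,x$. Then $v_x\in X$, so $x<\ell$, and $v_{x+1}\notin X$.

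Call a position *wrong* if it is before $x$ with sign $-1$, or after $x+1$ with sign $+1$. A maximal interval of wrong positions is preceded (in the first case) or followed (in the second) by an edge leaving $X$. So there are at most $k$ such intervals.

Let $[y,z]$ be one of them, of length $w=z-y+1$. If $z<x$, the signs on $[y,x]$ have non-negative sum, so $w\le x-z$. If $y>x+1$, the signs on $[x+1,z]$ have non-positive sum, so $w\le y-x-1$. Take $j$ with $2^j\le w<2^{j+1}$. At most three blocks of size $2^j$ meet the interval. They extend at most $w-1$ positions beyond it, so they contain neither $x$ nor $x+1$.

It therefore suffices that at most $3k$ specified blocks are struck, and that the at most $2g$ blocks containing $x$ or $x+1$ are not. This has probability at least $g^{-3k}(1-1/g)^{2g}\ge g^{-3k}/16$. ∎

**Proof of Lemma 13.** If $s$ does not reach $t$, recognise every set. Otherwise, give the edges of $G$ capacity 1. We maintain a set $A$ of added arcs of infinite capacity, initially empty.

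*A round.* If the maximum flow from $s$ to $t$ in $G+A$ exceeds $k$, stop. Otherwise take a maximum flow consisting of simple paths $P_1,\dots,P_\lambda$. Its residual graph contains the edges of $G$ on no $P_i$, all arcs of $A$, and the reverses of all edges and arcs on the $P_i$. Write $u\leadsto v$ for reachability in this graph.

The vertices of $P_j$ reachable from a given vertex form a prefix of $P_j$. Record the length of this prefix for every vertex and every $j$. This takes linear time: search backwards from the vertices of $P_j$, from last to first, without revisiting vertices.

Choose $i,j\in\{1,\dots,\lambda\}$ independently and uniformly. Take independent thinnings $V$ of $P_i$ and $V'$ of $P_j$, and add $s$ and $t$ to $V'$. For each $y\in V'\setminus\{t\}$, let $y^+$ be the next vertex of $V'$ along $P_j$. Let $a(y)$ be the first vertex of $V$ along $P_i$ with $a(y)\leadsto y^+$. If there is none, put $a(y)=y^+$. Add all arcs $(y,a(y))$ to $A$.

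Using the new arcs and the residual graph, every $y$ reaches $y^+$. Hence $s$ reaches $t$, and the maximum flow increases. There are thus at most $k$ rounds, each taking time $O(m\log m)$.

*Queries.* A tuple $(e_1,\dots,e_\lambda)$, with $e_i$ an edge of $G$ on $P_i$, is *tight* if $\mathrm{tail}(e_i)\leadsto\mathrm{head}(e_j)$ holds for no $i,j$. We recognise a set $F$ if it contains a tight tuple of some round. The recorded tables decide this in constant time.

A tight tuple is a cut. Indeed, let $Y$ be the set of vertices residually reachable from its tails. Then $Y$ meets each $P_i$ in exactly the prefix ending at $\mathrm{tail}(e_i)$. In particular, $s\in Y$ and $t\notin Y$. An edge of $G$ leaving $Y$ is not residual, so it lies on some $P_i$ and equals $e_i$.

*Success probability.* Let $F$ be a cut with $|F|\le k$, and let $X$ be the set of vertices reachable from $s$ in $G-F$. Every edge of $G$ leaving $X$ is in $F$. Call $A$ *safe* if none of its arcs leaves $X$. While $A$ is safe, the maximum flow is at most $k$.

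Consider a round that starts with safe $A$. Each $P_i$ leaves $X$ at most $k$ times, so it has a main exit $e_i\in F$. If these exits form a tight tuple, $F$ is recognised. Otherwise $\mathrm{tail}(e_i)\leadsto\mathrm{head}(e_j)$ for some $i,j$. With probability at least

$$q=k^{-2}g^{-6k}/256,$$

the round chooses this pair and both thinnings satisfy Lemma 18.

Assume this happens, and let $y\in V'\cap X$. Then $y$ is at or before $\mathrm{tail}(e_j)$, so $y^+$ is at or before $\mathrm{head}(e_j)$. Hence

$$\mathrm{tail}(e_i)\leadsto\mathrm{head}(e_j)\leadsto y^+.$$

Since $\mathrm{tail}(e_i)\in V$, the vertex $a(y)$ is a vertex of $V$ at or before $\mathrm{tail}(e_i)$. It therefore lies in $X$, and $A$ stays safe.

The flow increases in every round, so $A$ cannot stay safe through $k$ rounds. Thus $F$ is recognised with probability at least $q^k=(\log m)^{-O(k^2)}$. ∎

### A.4 Certifying colours

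**Lemma 19 (anti-isolation).** Let $G$ have at most $m$ edges. Let $F_1,\dots,F_\ell$ be sets of at most $k$ edges, and let $v_1,\dots,v_\ell$ be vertices such that $s$ reaches $v_j$ in $G-F_i$ exactly when $i=j$. Then $\ell\le\kappa$, for a bound $\kappa=(\log m)^{O(k^2)}$ that depends only on $m$ and $k$.

*Proof.* The $v_j$ are distinct. Add a new vertex $t$ and all edges $(v_j,t)$. Each $F_j\cup\{(v_j,t)\}$ is an $s$–$t$ cut, and every cut contained in it includes $(v_j,t)$.

Run the procedure of Lemma 13 with $k+1$ in place of $k$, and let $p$ be the resulting bound on the recognition probability. If the $j$th cut is recognised, then $(v_j,t)$ belongs to a tight tuple. It is then the last edge of one of the at most $(k+1)^2$ flow paths of the run. Taking expectations gives $\ell p\le(k+1)^2$. ∎

**Proof of Lemma 14.** Assume $U\neq\emptyset$. For $c\in U$, let $F_c$ be the set of edges of colour $c$, and let $X_c$ be the set of vertices reachable from $s$ in $D_H-F_c$.

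Put $r=\lceil\kappa/\eta\rceil$, and draw $c_1,\dots,c_r$ independently and uniformly from $U$. The tails of the edges of these colours are the *anchors*. Let $Y$ be the set of vertices that lie on an accepting circuit of $D_H$ containing no anchor. It can be computed in linear time from strongly connected components.

We form the following *test graphs*.

- The first is $D_H$ with a new target, and an edge to it from every vertex of $Y$. Its source is $s$.
- For each anchor $x$, take three copies of $D_H$, numbered 0, 1 and 2. Redirect the accepting edges of copy 1 so that they end in copy 2, and add an edge from $(x,0)$ to $(x,1)$. The source is $(s,0)$ and the target is $(x,2)$.

In the graph for $x$, the copies of $F_c$ form a cut exactly when $D_H-F_c$ has no lasso whose circuit contains $x$. Say that $c$ *passes* if the copies of $F_c$ form a cut in every test graph.

Every accepting circuit contains an anchor or lies within $Y$. So a colour that passes is necessary. Conversely, a necessary colour $c$ passes unless $X_c$ meets $Y$.

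To bound the number of exceptions, draw one more colour $c_0$ from $U$. Call an index $j\in\{0,\dots,r\}$ *bad* if $c_j$ is necessary and some vertex $v_j\in X_{c_j}$ lies on an accepting circuit of $D_H$ that avoids $F_{c_i}$ for all $i\ne j$.

If $i\ne j$ are both bad, then $v_j\notin X_{c_i}$. Otherwise $D_H-F_{c_i}$ would have a lasso, although $c_i$ is necessary. By Lemma 19, at most $\kappa$ indices are bad. By symmetry, index 0 is bad with probability at most $\kappa/(r+1)\le\eta$.

If $c_0$ is necessary and does not pass, then index 0 is bad. Hence the expected number of colours that pass is at least $\nu-\eta|U|$.

There are at most $\min(kr,m)+1$ test graphs, each with $O(m)$ edges. Apply Lemma 13 to each, with $3k$ in place of $k$. Use $\tilde O(1)$ independent repetitions, so that a given cut is missed with probability at most $1/(2m+2)$. Output the colours recognised in every test graph. They all pass, and each passing colour is output with probability at least $1/2$. The total time is $\tilde O(rm)=\tilde O(m/\eta)$. ∎

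### A.5 The algorithm

**Proof of Lemma 15.** Write $n=|U|$. Let $H_j$ be the value of $H$ after level $j$ of step 2, and let $Y_j$ be the union of the $b$ sets pruned at that level. Let $\Delta=|U\setminus H_h|$, and let $\nu$ be the number of colours of $U$ that are necessary in $H_h$.

For a sufficient set $H'$, let $\gamma_j(H')$ be the expectation of $\mathrm{opt}_{H'}(Z)$, where $Z$ results from $b^{h-j}$ fresh draws. This value can only grow when $H'$ shrinks.

Consider a set $Z$ pruned at level $j$, and let $H'$ be the value of $H$ just before. Then $Z$ is independent of $H'$, and $|H_j\cap Z|\le\alpha\,\mathrm{opt}_{H'}(Z)$. Since $H_j\subseteq H'$, summing over the $b$ sets gives

$$\mathbb E\,|H_j\cap Y_j|\le\alpha b\;\mathbb E\,\gamma_j(H_j).\tag{1}$$

For $j\ge2$, the set $Y_j$ results from $b^{h-j+1}$ draws that are independent of $H_{j-1}$. As $H_j$ is a sufficient subset of $H_{j-1}$,

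$$\mathbb E\,\gamma_{j-1}(H_{j-1})=\mathbb E\,\mathrm{opt}_{H_{j-1}}(Y_j)\le\mathbb E\,|H_j\cap Y_j|.\tag{2}$$

At the last level each set consists of a single colour, so $\gamma_h(H_h)=\nu/n$. At the first level there are $b^h\ge n$ draws in total, so $\mathbb E|Y_1|\ge n/2$. Also $|Y_1|\le\Delta+|H_1\cap Y_1|$. Applying (1) and (2) alternately, and using $b^h\le bn$, we obtain

$$\frac n2\;\le\;\mathbb E\,\Delta+(\alpha b)^h\,\frac{\mathbb E\,\nu}{n}\;\le\;b\,\alpha^h\;\mathbb E(\Delta+\nu).$$

Since $n\le m$, we have $h\le h_0$, and hence $\mathbb E(\Delta+\nu)\ge\delta n$. ∎

**Proof of Theorem 11.** Pruning keeps $H$ sufficient, and a necessary colour stays necessary when $H$ shrinks. So when $H=K$, the set $H$ is an inclusion-minimal sufficient set, whatever the random choices were.

In the notation of the previous proof, Lemmas 14 and 15 show that a phase decreases $|H\setminus K|$ in expectation by at least

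$$\mathbb E\Big(\Delta+\frac{\nu-\delta n/2}{2}\Big)\ge\frac{\delta n}{4}.$$

The probability that the algorithm has not stopped after $i$ phases is therefore at most $m(1-\delta/4)^i$. The expected number of phases is $O(\delta^{-1}\log m)$.

A phase takes time $\tilde O((bh_0+\delta^{-1})m)$. Finally,

$$\log(1/\delta)=O(\log b+h_0\log\alpha)=O\big(\sqrt{\log m\,\log\log m}\big).$$

The expected total time is thus $\tilde O(m/\delta^2)$, which is $T(m)$. ∎

**Proof of Theorem 8.** An *item* of $M$ is one of the following:

- a transition;
- a label $L(u,\phi_i)=\mathsf{tt}$;
- the closure mark of a closed state without successors.

For a set $W$ of items, let $M[W]\sqsubseteq M$ consist of these items, the states they mention, and $s$.

Fix a Büchi automaton over $\Sigma\cup\{\#\}$, with initial state $q_0$, for the language $(\Lambda\cap\Sigma^\omega)\cup(\Lambda\cap\Sigma^+)\#^\omega$. We build a graph $D$ whose colours are items. It has vertices $(u,q)$ and $(u,q)'$ for each model state $u$ and automaton state $q$, and a vertex $t$ with an uncoloured accepting loop. Its root is $(s,q_0)$. The other edges are as follows.

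- For each state $u$ and automaton transition $(q,a,q')$ with $a\in\Sigma$ and $a\subseteq\mathrm{tr}^-(u)$, add a fresh path from $(u,q)$ to $(u,q')'$. It has one uncoloured edge and, for each $i\in a$, one edge coloured by the label of $\phi_i$ at $u$.
- For each transition $(u,v)$ and each $q$, add an edge from $(u,q)'$ to $(v,q)$, coloured by that transition. It is accepting if $q$ is.
- If $\bot^\omega$ is accepted from $q$, add an uncoloured edge from each $(u,q)'$ to $t$.
- If $\#^\omega$ is accepted from $q$, and $u$ is closed and has no successors, add an edge from $(u,q)'$ to $t$, coloured by the closure mark of $u$.

The graph has $O(m)$ edges and is $k$-bounded for a constant $k$ depending only on $\Lambda$.

A lasso of $D_W$ projects to a path of $M[W]$, along which the automaton reads letters contained in those of the lower trace. By (P1), this path establishes $\mathrm{Wit}_{M[W]}(s,\phi)$. Conversely, a path $\rho$ establishing this condition has an accepting run on $\mathrm{tr}^-(\rho)$, $\mathrm{tr}^-(\rho)\#^\omega$ or $\mathrm{tr}^-(\rho)\bot^\omega$. The run gives a walk from the root with infinitely many accepting edges in the finite graph $D_W$, and hence a lasso. So $W$ is sufficient exactly when $M[W]$ satisfies Wit.

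Compute a minimal sufficient set $W$ by Theorem 11, and return $N=M[W]$. Suppose that $N'\sqsubseteq N$ satisfies Wit, and let $W'\subseteq W$ be its set of items. The path establishing Wit uses only these items, so $W'$ is sufficient. Hence $W'=W$ and $N'=N$. The remaining claims follow from Theorem 5, as submodels of consistent models are consistent. ∎

**Proof of Corollary 9.** For item 1, use the product above, with the automaton reading the exact label of each state and without edges to $t$. To minimise transitions, colour only the edges that represent transitions. To minimise states, colour only the edges from $(u,q)$ to $(u,q')'$, each by $u$.

For item 2, take the product with a finite automaton and colour each product edge by the original edge. Attach an uncoloured accepting loop to each final copy of the target.

For item 3, take one copy of the graph per pair, with the root at $s_1$ in the first copy. Join $t_i$ in copy $i$ to $s_{i+1}$ in copy $i+1$ by an uncoloured edge, and attach an uncoloured accepting loop to the last target. Colour each copied edge by the original edge.

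In each case Theorem 11 applies. ∎

### A.6 Combined and nested evidence

**Proof of Proposition 16.** Take states $x_{ij}$, for $1\le i,j\le n$, that satisfy exactly $p$ and $q$. Row $i$ is a path $s_i,x_{i1},\dots,x_{in},c_i$, and column $j$ is a path $c_j,x_{1j},\dots,x_{nj},z_j$. The states $s_i$, $c_i$ and $z_i$ satisfy only $p$, $c$ and $z$, respectively. Subdivide every row transition by a state satisfying only $p$, and every column transition by a state satisfying only $q$.

A path from $s_i$ that satisfies the path formula must follow row $i$ and then column $i$. So every witness for $s_i$ contains both, and a minimal one has no other transitions. If a submodel contains witnesses for $s_i$ and $s_j$ with $i\ne j$, then $s_i$ reaches $x_{ij}$ and from there the end of column $j$. The fragment reachable from $s_i$ is therefore not minimal. ∎

**Proof of Theorem 17.** Let $A,B$ be an instance of Orthogonal Vectors. Delete the coordinates that are zero in all of $A$. If a vector of $B$ is now zero, answer yes.

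Otherwise build a Kripke structure with four layers: a state $s$, the vectors $x\in A$, the coordinates $i$, and the vectors $y\in B$. Its transitions are $s\to x$ for all $x$, $x\to i$ if $x_i=1$, and $i\to y$ if $y_i=1$. The propositions $p$ and $q$ hold exactly in the last layer. All states are closed and reachable, the size is $O(nd)$, and $s$ satisfies the formula.

Let $N$ be a submodel that is a global witness. No open state of the first three layers is reachable from $s$ in $N$. Otherwise a supermodel could attach a fresh path to it that violates $q$ three steps after $s$. By induction on the layers, $N$ contains all states and transitions, and its first three layers are closed. It also labels $q$ at every $y\in B$, since a missing label could be completed as $\mathsf{ff}$.

A submodel with these properties forces the first conjunct. It forces the second exactly when there is an $x\in A$ such that $p$ is labelled at every $y$ not orthogonal to $x$.

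If there is no orthogonal pair, every global witness therefore labels $p$ on all of $B$. If $(x,y)$ is orthogonal, a global witness that labels $p$ on all of $B$ is not minimal, since the label at $y$ can be removed. So any minimal global witness decides the instance.

An algorithm with expected time $O(m^{2-\varepsilon})$, stopped after three times its expected time bound, would thus solve Orthogonal Vectors with bounded error in time $n^{2-\varepsilon}d^{O(1)}$. ∎
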